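# Fixed-effects dynamic demand with many brands and sticky prices: how many consumers are needed to estimate a switching cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the sample size needed to estimate a switching cost in the fixed-effects logit demand model of Aguirregabiria (2023), with forward-looking consumers, a short panel, and $J$ brands. Utility is linear in bounded prices, and discount factors are bounded away from one. Regular prices are reviewed at observed, independent random dates with known probabilities. Promotions are i.i.d., price paths are independent across consumers, and a rank condition holds.

Suppose that fixed effects are unrestricted given the initial state, but independent of later price shocks. Then a reweighted conditional likelihood score attains accuracy $\epsilon$ with $J^{O(\log(1/\epsilon))}$ consumers, without dynamic programming. For any fixed panel length, and $\epsilon$ between an inverse power of $J$ and a small constant, every estimator needs $J^{\Omega(\log(1/\epsilon))}$ consumers in the worst case. If fixed effects can depend on the whole path of regular prices, the worst-case requirement in the same range is $e^{\Theta(J)}$. Both lower bounds hold in a stationary market where $O(\epsilon^{-2})$ myopic consumers would suffice.

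## 1. Introduction

Consumers tend to buy the brand they bought last time. The long-run effect of a price change depends on whether this reflects switching costs or persistent tastes. *Fixed Effects (FE)* methods separate the two without a parametric model for tastes.

Aguirregabiria (2023), building on Aguirregabiria, Gu, and Luo (2021), shows how to do this when consumers are forward-looking. Each price has a persistent component, the regular price, and a transitory one. Continuation values cancel from the odds of two suitable purchase histories if the regular price of *every* brand stays constant for three periods. The resulting *conditional maximum likelihood (CML)* estimator requires no dynamic programming, so its computation is free of the curse of dimensionality.

A statistical issue remains. If each of $J$ regular prices changes independently with probability $q$, only a fraction $(1-q)^{2J}$ of three-period windows qualifies. For myopic consumers, this matching requirement, which goes back to Honoré and Kyriazidou (2000), is now known to be unnecessary. Kitazawa (2022), Dano (2023), and Honoré and Weidner (2025) find moment conditions that avoid it, and Dano, Honoré, and Weidner (2026) give them for any number of alternatives. One might hope for the same improvement with forward-looking consumers.

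In this paper, I determine how much improvement is possible, up to the constant in the exponent. Prices are bounded and enter utility linearly. Regular prices are reviewed at observed, independent dates with known probabilities, as in Calvo (1983), and promotions are i.i.d. Each consumer has her own price path and a discount factor bounded away from one. Under a rank condition, for a fixed panel length, and for $J^{-L}\le\epsilon\le\epsilon_0$ with any fixed $L$, the worst-case number of consumers needed to estimate a switching cost within $\epsilon$ is

$$
\begin{array}{ll}
J^{\Theta(\log(1/\epsilon))} & \text{if fixed effects can depend on the initial state, but not on later price shocks,}\\[2pt]
e^{\Theta(J)} & \text{if they can depend on the whole path of regular prices.}
\end{array}
$$

In the first case, the exponential cost of exact matching can be reduced to a quasi-polynomial one, but not to a polynomial in $J$ and $1/\epsilon$. In the second, an exponential cost is unavoidable. The lower bounds keep additive fixed effects and rational expectations, and they hold even if the price process and the price coefficient are known.

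The estimator extrapolates from consumers who saw many price changes to the event of no change. It works because choice probabilities are holomorphic in prices on a region whose width does not shrink with $J$.

For the lower bound, I consider consumers who favor the small brands that are initially expensive. Their price index follows a trend, with fluctuations of order $J^{-1/2}$, so learning $k$ derivatives of demand around the trend takes about $J^k$ consumers. The main step shows that no combination of these derivatives removes the fixed effects with relative error below $e^{-O(k)}$. The reason is that the logarithm in the Bellman equation is multivalued. Continuing tastes around its singularities multiplies the weight of one brand in one period by $e^{2\pi\mathrm i\delta}$, where $\delta$ is the discount factor. This creates brand-by-period effects, which are absent when $\delta=0$.

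In related work, Khan, Ouyang, and Tamer (2021) obtain a rate that deteriorates with the number of alternatives, for a particular estimator in a myopic model. Bunting (2023) uses analyticity to identify forward-looking models with continuous heterogeneity. Bonhomme (2012) and Dobronyi, Gu, Kim, and Russell (2026) characterize the restrictions that FE models place on the data. I know of no earlier bound on how the necessary sample size grows with $J$ in the forward-looking model.

Several tools are borrowed. Extrapolation to zero noise appears in Cook and Stefanski (1994), and with complex analysis in Moitra and Saks (2013) and Polyanskiy, Suresh, and Wu (2017). Truncating a transformed Taylor series at logarithmic degree is the device in Barvinok (2016). The lower bound combines the convexity argument of Chamberlain (2010) with moment matching as in Lepski, Nemirovski, and Spokoiny (1999).

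Section 2 describes the model, Section 3 the identifying restriction, and Section 4 the estimator. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Model

### 2.1 Basics and utility

I use the model of Aguirregabiria (2023) with linear utility of income, and I omit the consumer index. In period $t$ the consumer buys a brand $y_t\in\{1,\dots,J\}$, with $J\ge2$, or buys nothing, $y_t=0$. The endogenous state $\mathbf x_t=(\ell_t,d_t)$ records the last brand bought and the time since that purchase, capped at $d^*$. It moves to $f_x(j,\mathbf x)=(j,1)$ if $j>0$, and to $f_x(0,\mathbf x)=(\ell,\min\{d+1,d^*\})$ otherwise.

Utility is the sum of an i.i.d. mean-zero type I extreme value shock and

$$
U(j,\mathbf x,\mathbf p)=
\begin{cases}
\alpha(\ell)-\beta^{dep}(\ell)\,d & \text{if } j=0,\\
\alpha(j)-\gamma\,p(j)-\beta^{sc}(\ell,j) & \text{if } j>0,
\end{cases}
$$

where $\beta^{sc}(j,j)=0$. The consumer's unobserved *type* consists of her tastes $\boldsymbol\alpha\in\mathbb R^J$ and her discount factor $\delta\in[0,\bar\delta]$, with $0<\bar\delta<1$.

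The parameters of interest are $\gamma$ and the cost of a round trip between two brands, $\widetilde\beta=\beta^{sc}(1,2)+\beta^{sc}(2,1)$. The vector $\boldsymbol\theta=(\widetilde\beta,\gamma)'$ belongs to $\Theta=[-\bar\theta,\bar\theta]^2$, with $\bar\theta\ge1$. The remaining parameters are unrestricted.

Throughout, $c$ and $C$ are positive constants that can change between occurrences. They never depend on $J$, the sample size $N$, the accuracy $\epsilon$, or the degree $k$ introduced below.

### 2.2 Stochastic process for prices

**ASSUMPTION 1.** *Prices are $\mathbf p_t=\mathbf z_t+\mathbf e_t$, with both components in $[0,1]^J$. Regular prices follow*

$$
\mathbf z_t=\mathbf z_{t-1}+\boldsymbol\kappa_t\circ(\mathbf R\mathbf z_{t-1}+\boldsymbol\zeta_t-\mathbf z_{t-1}),\tag{1}
$$

*where $\circ$ is the coordinatewise product and $\mathbf z\mapsto\mathbf R\mathbf z+\boldsymbol\zeta_t$ maps $[0,1]^J$ into itself. The review indicators $\kappa_t(j)$ are independent Bernoulli variables with means $q_j\le1/2$. The sequences $\boldsymbol\kappa_t$, $\boldsymbol\zeta_t$, and $\mathbf e_t$ are i.i.d. over time, and these three sequences and $\mathbf z_1$ are mutually independent.* ∎

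A reviewed price can react to rival prices and to common cost shocks. Prices can be discrete or continuous, and promotions $\mathbf e_t$ can be arbitrarily correlated across brands. Since the cube is preserved, the absolute row sums of the matrix $\mathbf R$ are at most one.

### 2.3 Consumer decision problem

Consumers know the law in Assumption 1. The continuation value $v$ and the log-sum $\sigma$ solve

$$
\sigma(\mathbf x,\mathbf z,\mathbf e)=\log\sum_{j=0}^J\exp\{U(j,\mathbf x,\mathbf z+\mathbf e)+v(f_x(j,\mathbf x),\mathbf z)\},\qquad
v(\mathbf x,\mathbf z)=\delta\,\mathbb E[\sigma(\mathbf x,\mathbf z_{t+1},\mathbf e_{t+1})\mid\mathbf z_t=\mathbf z].\tag{2}
$$

The *conditional choice probability (CCP)* of $j$ is the share of the $j$-th term in the sum. Let $\mathcal N^n_\varrho$ be the set of points in $\mathbb C^n$ at sup-norm distance less than $\varrho$ from $[0,1]^n$.

**LEMMA 1.** *Let $\varrho=(1-\bar\delta)\pi/(3\bar\theta)$. For any type, $\mathbf x$, and $\mathbf e$, the CCPs extend holomorphically to $\mathbf z\in\mathcal N^J_\varrho$, where their moduli sum to at most 2.*

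*Proof.* Each realization of the map (1) preserves the cube and is nonexpansive in the sup norm, so it preserves $\mathcal N^J_\varrho$. Iterate (2) on this set from $v=0$, using the principal logarithm.

If $|\mathrm{Im}\,v|\le\bar\delta\pi/3$, every term of the sum has argument at most $\bar\theta\varrho+\bar\delta\pi/3=\pi/3$ in absolute value. So does the sum. Hence the next iterate is holomorphic and satisfies the same bound.

The modulus of the sum is at least half the sum of the moduli. This bounds the CCPs and, since $\delta<1$, keeps the iterates uniformly bounded. They converge on the real cube, so by Vitali's theorem they converge on $\mathcal N_\varrho^J$ to a holomorphic limit. ∎

## 3. Identification

The researcher knows the $q_j$ and observes states, choices, both price components, and reviews for $T\ge3$ periods. The data are i.i.d. across $N$ consumers. If a review always changes the price, observing $\mathbf z_t$ reveals the reviews. Counting the purchase that determines $\ell_1$, the case $T=3$ corresponds to the four purchases in Aguirregabiria (2023).

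**ASSUMPTION 2.** *The logit shocks, the sequence $\mathbf e_t$, and the collection $(\boldsymbol\alpha,\delta,\mathbf x_1,\mathbf z_1,\{\boldsymbol\kappa_t,\boldsymbol\zeta_t\})$ are mutually independent. One of the following holds.*

*(A) The vector $(\boldsymbol\alpha,\delta,\mathbf x_1,\mathbf z_1)$ has an arbitrary distribution and is independent of $\{\boldsymbol\kappa_t,\boldsymbol\zeta_t\}_{t\ge2}$.*

*(B) The vector $(\boldsymbol\alpha,\delta,\mathbf x_1)$ has an arbitrary distribution given the regular prices and reviews in periods $1,\dots,T$.* ∎

Version (A) says that a consumer's type does not help her to forecast prices. Version (B) is the convention in CML arguments, which condition on the price path.

Consider the histories used by Aguirregabiria (2023):

$$
A=\{\ell_1=1,\ (y_1,y_2,y_3)=(2,1,2)\},\qquad B=\{\ell_1=1,\ (y_1,y_2,y_3)=(1,2,2)\}.
$$

Let $\tilde e_t=e_t(2)-e_t(1)$. Define $\mathbf r=(-1,\tilde e_2-\tilde e_1)'$ on $A$ and $\mathbf r=(-1,\tilde e_3-\tilde e_1)'$ on $B$. Write $\boldsymbol\kappa=(\boldsymbol\kappa_2,\boldsymbol\kappa_3)$, $\Lambda$ for the logistic distribution function, and $\boldsymbol\theta_0$ for the true parameter.

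**LEMMA 2.** $\mathbb P(A\mid A\cup B,\ \mathbf r,\ \boldsymbol\kappa=\mathbf 0)=\Lambda(\mathbf r'\boldsymbol\theta_0)$.

*Proof.* Fix the type, the initial state, and constant regular prices. Compare $A$ under promotions $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ with $B$ under $(\mathbf e_1,\mathbf e_3,\mathbf e_2)$. These promotion sequences are equally likely and give the same $\mathbf r$.

In both cases $\sigma$ is evaluated at $(\mathbf x_1,\mathbf e_1)$, $((2,1),\mathbf e_2)$, and $((1,1),\mathbf e_3)$. Both histories buy brand 2 twice and brand 1 once, so tastes, regular prices, and continuation values cancel. The log odds equal $-\widetilde\beta+\gamma(\tilde e_2-\tilde e_1)$. ∎

Exchanging promotions replaces the usual requirement $\mathbf e_2=\mathbf e_3$. See Shin (2025) for related sufficient statistics that use the law of the covariates.

**ASSUMPTION 3.** *The smallest eigenvalue of $\mathbb E[1_{A\cup B}\,\mathbf r\mathbf r'\mid\boldsymbol\kappa=\mathbf 0]$ is at least $\eta>0$.* ∎

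Define the score $\mathbf g(\boldsymbol\theta)=1_{A\cup B}\,\mathbf r\,[1_A-\Lambda(\mathbf r'\boldsymbol\theta)]$ and $\mathbf g_0(\boldsymbol\theta)=\mathbb E[\mathbf g(\boldsymbol\theta)\mid\boldsymbol\kappa=\mathbf 0]$. The derivative of $\Lambda$ is bounded below on the relevant range. Lemma 2 and Assumption 3 therefore give $(\boldsymbol\theta_0-\boldsymbol\theta)'\mathbf g_0(\boldsymbol\theta)\ge c\|\boldsymbol\theta-\boldsymbol\theta_0\|^2$, and so

$$
\|\mathbf g_0(\boldsymbol\theta)\|\ge c\,\|\boldsymbol\theta-\boldsymbol\theta_0\|,\qquad \mathbf g_0(\boldsymbol\theta_0)=\mathbf 0.\tag{3}
$$

## 4. Estimation

### 4.1 Extrapolation

The following facts are classical. I write $[w^m]F$ for a Taylor coefficient at zero.

**LEMMA 3.** *For each $\varrho>0$ there are $\lambda<1$, $C$, and real numbers $|\mu_{mk}|\le C^{m+1}$, depending only on $\varrho$, with the following properties.*

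*(i) If $F$ is holomorphic and bounded by one on $\mathcal N^1_\varrho$, then $|F(1)-\sum_{m\le k}\mu_{mk}[w^m]F|\le C\lambda^k$.*

*(ii) If $f$ is holomorphic and bounded by one on $\mathcal N^n_\varrho$, then a polynomial of total degree at most $k$ approximates $f$ within $C\lambda^k$ on $[0,1]^n$, whatever $n$ is.*

*(iii) Let $f_m$ be univariate polynomials of degree at most $m$, with $|f_0|\le1$ and $|f_m-f_{m-1}|\le\lambda^m$ on a fixed interval. Then $\sum_m|f_m-f_{m-1}|$ converges uniformly on a fixed complex neighborhood of the interval, with a bound that depends only on $\lambda$.*

*Proof.* (i) Let $\psi$ map the unit disc conformally onto $\mathcal N^1_\varrho$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\lambda=\psi^{-1}(1)\in(0,1)$. The Taylor coefficients of $F\circ\psi$ are bounded by one. Truncate its series at degree $k$ and evaluate at $\lambda$. This gives the claim, with $\mu_{mk}=\sum_{n\le k}\lambda^n[w^n]\psi^m$ and $|\mu_{mk}|\le(1+\varrho)^m/(1-\lambda)$.

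(ii) Apply (i) to $w\mapsto f(w\mathbf z)$. Its $m$-th coefficient is a homogeneous polynomial of degree $m$ in $\mathbf z$.

(iii) By Bernstein's inequality, a polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $R^m$ on the ellipse with foci $\pm1$ and semiaxes summing to $R$. Take $R=\lambda^{-1/2}$. ∎

### 4.2 A reweighted score

Suppose Assumption 2(A) holds. For $t=2,3$, let $\xi_{tj}=(\kappa_t(j)-q_j)/(1-q_j)$, and define

$$
\prod_{t,j}(1-w\,\xi_{tj})=\sum_m S_m w^m,\qquad F(w)=\sum_m\mathbb E[S_m\,\mathbf g(\boldsymbol\theta)]\,w^m .
$$

For $w\in[0,1]$, the product is the likelihood ratio of review probabilities $(1-w)q_j$ against $q_j$. Thus $F(w)$ is the mean of $f(\boldsymbol\kappa)=\mathbb E[\mathbf g(\boldsymbol\theta)\mid\boldsymbol\kappa]$ under these lower probabilities, with consumers' decision rules held fixed. In particular, $F(1)=\mathbf g_0(\boldsymbol\theta)$.

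I claim that $\|F\|\le C$ on some $\mathcal N^1_{\varrho_1}$, where $C$ and $\varrho_1$ depend only on $\bar\delta$ and $\bar\theta$.

Equation (1) defines $\mathbf z_2$ and $\mathbf z_3$ for complex $\boldsymbol\kappa$. They lie in the cube when $\boldsymbol\kappa\in[0,1]^{2J}$. Moving $\boldsymbol\kappa$ from such a point by less than $\varrho'\le1$ moves them by less than $4\varrho'$. By Assumption 2(A), $f$ averages products of three CCPs, times bounded factors, over a distribution that does not involve $\boldsymbol\kappa$. By Lemma 1, $f$ is holomorphic and bounded on $\mathcal N^{2J}_{\varrho'}$ with $\varrho'=\min\{1,\varrho/4\}$.

Take the approximations of $f$ in Lemma 3(ii). Under probabilities $(1-w)q_j$, the mean of the one of degree $m$ is a polynomial of degree at most $m$ in $w$. It is within $C\lambda^m$ of $F$ on $[0,1]$. Lemma 3(iii) proves the claim.

Now take $\lambda$ and $\mu_{mk}$ from Lemma 3 with radius $\varrho_1$, and define the signed weight

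$$
W^{(k)}=\sum_{m\le k}\mu_{mk}S_m .
$$

Given the $\mu_{mk}$, it takes $O(Jk)$ operations per consumer. It does not involve continuation values, $\mathbf R$, or the distributions of $\boldsymbol\zeta_t$ and $\mathbf e_t$.

For any weight $W$, let $\widehat{\boldsymbol\theta}$ minimize over $\Theta$ the norm of $\widehat{\mathbf g}(\boldsymbol\theta)=N^{-1}\sum_iW_i\,\mathbf g_i(\boldsymbol\theta)$.

**PROPOSITION 1.** *Let Assumptions 1 and 3 hold. Under Assumption 2(A), the weight $W^{(k)}$ gives*

$$
\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|\le C\lambda^k+C\,(CJ)^{k/2}N^{-1/2}.
$$

*Under Assumption 2(B), the matching weight $1\{\boldsymbol\kappa=\mathbf 0\}/\mathbb P(\boldsymbol\kappa=\mathbf 0)$ gives $\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|\le C\,2^JN^{-1/2}$. The constants depend only on $\bar\delta$, $\bar\theta$, and $\eta$.*

*Proof.* By (3), $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|\le C\sup_\Theta\|\widehat{\mathbf g}-\mathbf g_0\|$. The bias of $\widehat{\mathbf g}$ is at most $C\lambda^k$ for $W^{(k)}$, by Lemma 3(i), and it is zero for the matching weight.

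Any smooth $G$ on the square $\Theta$ satisfies $\sup|G|\le C\int_\Theta(|G|+|\partial_1G|+|\partial_2G|+|\partial_1\partial_2G|)$. The score and these derivatives of it are bounded, so

$$
\mathbb E\sup_\Theta\|\widehat{\mathbf g}-\mathbb E\widehat{\mathbf g}\|\le C(\mathbb EW^2/N)^{1/2}.
$$

The $\xi_{tj}$ are independent and centered, with variance at most one. Hence the $S_m$ are orthogonal with $\mathbb ES_m^2\le(2J)^m$, and $\mathbb E(W^{(k)})^2\le C(CJ)^k$. The matching weight has second moment at most $4^J$. ∎

## 5. Lower bounds

### 5.1 A market with leaders and a fringe

Fix $T\ge4$, $q\in(0,1/2)$, and $\beta_0\ge0$. A lower bound for this $T$ also applies to shorter panels. Constants in this section can depend on these three numbers, and on $\mathcal D$ and $L$ below.

**EXAMPLE.** Brands $1,\dots,T$ are *leaders*, and the others form the *fringe*. There is no depreciation, $\gamma=\log2$, and $\ell_1=1$ for everybody. Leaving a leader for another brand costs $\beta$, and leaving a fringe brand is free, so $\widetilde\beta=2\beta$.

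Leaders have $z_t(j)=1$ and $q_j=0$. Fringe regular prices start as independent fair coins in $\{0,1\}$, have $q_j=q$, and move from $z$ to $1-z$ at each review. The variable $e_t(1)$ is a fair coin in $\{0,1\}$, and $e_t(j)=1$ for $j>1$. Thus every price is 1 or 2, and the price process is stationary. The researcher knows everything except $\beta$ and the distribution of types. ∎

**PROPOSITION 2.** *There is $\delta_0>0$ with the following property. Let $\mathcal D\subset(0,\bar\delta]$ be either a compact interval of positive length or a single point in $(0,\delta_0]$. For every $L\ge1$ there are $c,\epsilon_0>0$ such that, if $J^{-L}\le\epsilon\le\epsilon_0$ and*

$$
\text{(A)}\ \ N\le J^{\,c\log(1/\epsilon)}\qquad\text{or}\qquad\text{(B)}\ \ N\le e^{cJ},
$$

*then the Example admits two structures, with $\beta=\beta_0$ and $\beta=\beta_0+\epsilon$, whose sample distributions are at total variation distance less than $1/3$. Both have discount factors in $\mathcal D$ and satisfy the corresponding version of Assumption 2. Both satisfy Assumption 3 with an $\eta$ that does not depend on $J$, $L$, or $\epsilon$.*

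For instance, $\mathcal D$ can be $[0.95,0.99]$ if $\bar\delta\ge0.99$. The case of a single point shows that the difficulty remains when the discount factor is small, common, and known.

Let $N_A(J,\epsilon)$ be the smallest $N$ for which some estimator of $\widetilde\beta$ has error below $\epsilon$ with probability at least $2/3$, in every structure satisfying Assumptions 1, 2(A), and 3. Define $N_B$ in the same way with 2(B).

**COROLLARY.** *Fix a panel length of at least three, $\bar\delta$, $\bar\theta$, $L$, and a sufficiently small $\eta$. There are $c,C,\epsilon_0>0$ such that, for $J^{-L}\le\epsilon\le\epsilon_0$,*

$$
J^{\,c\log(1/\epsilon)}\le N_A(J,\epsilon)\le J^{\,C\log(1/\epsilon)},\qquad e^{cJ}\le N_B(J,\epsilon)\le e^{CJ}.
$$

*Proof.* For the upper bounds, use Proposition 1 with $k=\lceil C\log(1/\epsilon)\rceil$ and Markov's inequality. For the lower bounds, use Proposition 2 with $\beta_0=0$. The two values of $\widetilde\beta$ differ by $2\epsilon$, so a successful estimator would force a total variation distance of at least $1/3$. ∎

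**A comparison with myopic consumers.** If $\delta=0$ in the Example, $\ell_{t+1}$ follows a multinomial logit with weights $e^{\alpha(j)}b_t(\ell_t,j)$. Here $b_t(\ell,j)=2^{-p_t(j)}$ for $j\ne\ell$, and $b_t(\ell,\ell)=e^{\beta1\{\ell\le T\}}(1+2^{-p_t(\ell)})$. By equation (22) in Dano, Honoré, and Weidner (2026), the bounded variable

$$
1\{\ell_3=1\}\,\frac{b_1(1,1)\,b_2(\ell_2,\ell_4)\,b_3(1,\ell_2)}{b_1(1,\ell_2)\,b_2(\ell_2,1)\,b_3(1,\ell_4)}-1\{\ell_2=1\}
$$

has mean zero. The fraction is proportional to $1$, $e^\beta$, or $e^{2\beta}$, and to $e^{2\beta}$ on history $A$. If $\mathbb P(A)$ is bounded below, this moment estimates $\beta$ within $\epsilon$ from $O(\epsilon^{-2})$ consumers, for any $J$ and under either version of Assumption 2.

The rest of this section proves Proposition 2.

### 5.2 Reduction to a price index

Let $M=\lfloor J/4\rfloor$, and let $\mathcal S$ contain the first $M$ fringe brands with $z_1(j)=1$. With probability at most $e^{-cJ}$ there are too few such brands, and then $\mathcal S$ is any set of $M$ fringe brands. Index types by $\omega=(\mathbf a,\delta)\in\Omega=[1,2]^T\times\mathcal D$, with

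$$
\alpha(j)=\log a_j+\delta\beta\ \text{ for leaders},\qquad \alpha(j)=-\log M\ \text{ on }\mathcal S,\qquad \alpha(j)=-\infty\ \text{ otherwise.}
$$

The value $-\infty$ is only a convenience. The state space is finite, and the distributions of $\omega$ below have finite support. By continuity, the conclusions hold with sufficiently negative finite tastes.

Let $l_t\in\{1,\dots,T,*\}$ be the *group* of the brand held at the end of period $t$, where $*$ is the fringe and $l_0=1$. Let $x_t=(l_{t-1},p_t(1))$, and let $s_t=M^{-1}\sum_{j\in\mathcal S}2^{-p_t(j)}$. This index lies on a grid of $M+1$ equally spaced points in $[1/4,1/2]$.

For $x=(l,p)$, define $\mathbf b_x\in\mathbb R^T$ by

$$
b_{xj}=2^{-p(j)}\ \text{ if } j\ne l,\qquad b_{xj}=e^\beta(1+2^{-p(j)})\ \text{ if } j=l,
$$

where $p(1)=p$ and $p(j)=2$ for $j>1$. These vectors are distinct, because $b_{xj}>1$ exactly when $j=l$, and the first coordinate then reveals $p$. Since $T\ge4$, any two of them share a coordinate equal to $1/4$. Hence *no two are proportional*.

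Value iteration shows that $V=\sigma+\beta1\{l\ne*\}$ depends only on $(x,s)$ and solves

$$
e^{V_x(s)}=\Big(s+\frac{1\{l=*\}}{M}\Big)e^{v_*(s)}+\sum_{j\le T}b_{xj}a_je^{v_j(s)},\qquad
v_l(s)=\frac\delta2\sum_{p=1}^2\mathbb E[V_{(l,p)}(s_{t+1})\mid s_t=s].\tag{4}
$$

The probability $K^M_\beta(l'\mid x,s)$ of moving to group $l'$ is the share of the corresponding term. Given prices and groups, the remaining details of the choices have a law that is free of $\beta$ and $\omega$. It is therefore enough to compare the distributions of groups given prices.

Put $\rho=1-2q$ and $\bar s_t=\frac38-\frac18\rho^{t-1}$, a strictly increasing sequence. Let $u_t=s_t-\bar s_t$. Then $\mathbb E[u_{t+1}\mid u_t]=\rho u_t$, and Hoeffding's inequality gives

$$
\mathbb P\big(\max_{t\le T}|u_t|>\bar u\big)\le 2Te^{-32M\bar u^2}+e^{-cJ}.\tag{5}
$$

The *limit model* is (4) with $\beta=\beta_0$, without the term in $1/M$, and with $s_{t+1}$ replaced by its conditional mean. Writing $V_{t,x}(u)=V_x(\bar s_t+u)$, it reads

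$$
e^{V_{t,x}(u)}=D_{t,x}(u)\equiv(\bar s_t+u)e^{v_{t,*}(u)}+\sum_jb_{xj}a_je^{v_{t,j}(u)},\qquad
v_{t,l}(u)=\frac\delta2\sum_pV_{t+1,(l,p)}(\rho u).\tag{6}
$$

Let $K$ denote its transition probabilities. Along the orbit of any $s$, the Bellman operator is analytic on bounded sequences and has derivative of norm at most $\delta$. By the implicit function theorem, $V$ and $K$ are holomorphic in $(\mathbf a,\delta,s)$ near $[1,2]^T\times[0,\bar\delta]\times[1/4,1/2]$.

### 5.3 No approximate moment conditions

A *path* of length $t\le T$ is a sequence $h=(p_1(1),l_1,\dots,p_t(1),l_t)$ with $l_t\ne*$. In the limit model, its probability given prices is

$$
P_h(\omega,\mathbf u)=\prod_{\tau\le t}K(l_\tau\mid x_\tau,\bar s_\tau+u_\tau).
$$

The empty path has $P_\emptyset=1$. Since transition probabilities sum to one, the probability of any sequence of groups is a fixed signed sum of path probabilities. The same is true for finite $M$.

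For an array $\phi=(\phi_{h,\mathbf m})$, where $\mathbf m\in\{0,\dots,k\}^t$ and $t$ is the length of $h$, define

$$
H_\phi(\omega)=\sum_{h,\mathbf m}\phi_{h,\mathbf m}\,[\mathbf u^{\mathbf m}]P_h(\omega,\mathbf u).
$$

An identity $H_\phi\equiv0$ would be a moment condition that is free of the fixed effects and may involve price derivatives.

**LEMMA 4.** *There is $\delta_0>0$ such that, for $\mathcal D$ as in Proposition 2, all $k\ge0$, and all $\phi$,*

$$
\|\phi\|_1\le C^{k+1}\sup_\Omega|H_\phi| .
$$

I use a standard propagation inequality. Let $\mathcal M$ be a connected complex manifold. Let $\mathcal R\subset\mathcal M$ be a real box, with nondegenerate sides, in some holomorphic chart. For each compact $\mathcal K\subset\mathcal M$, there are a compact $\mathcal K'$ and $\vartheta\in(0,1)$ such that every holomorphic $f$ satisfies

$$
\sup_{\mathcal K}|f|\le\big(\sup_{\mathcal R}|f|\big)^{\vartheta}\big(\sup_{\mathcal K'}|f|\big)^{1-\vartheta}.\tag{7}
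$$

For a small polydisc, this follows by applying the two-constants theorem (Ransford, 1995, Section 4.3) one coordinate at a time. The three-circles theorem then carries it along finite chains of polydiscs that cover $\mathcal K$.

*Proof.* Until Step 5, $\delta$ is a small positive number.

**Step 1: Configurations.** Fix $1\le t\le T$ and the states $x_1,\dots,x_t$ of a path. Call the pairs $(\tau,x_\tau)$ with $\tau\le t$ *marked*. A *configuration* consists of $\mathbf a\in\mathbb C^T$ and a $T\times T$ matrix $\nu$ with entries of modulus one. With $\mathbf X_\tau=\boldsymbol\nu_\tau\circ\mathbf a$, where $\boldsymbol\nu_\tau$ is row $\tau$, it must satisfy:

- (a) For $\tau\le T$, $\bar s_\tau+\mathbf b_x\cdot\mathbf X_\tau=0$ if and only if $(\tau,x)$ is marked.
- (b) The vectors $\mathbf b_{x_\tau}\circ\boldsymbol\nu_\tau$, $\tau\le t$, are linearly independent.
- (c) No $a_j$ is zero, and no $\mathbf b_x\cdot\mathbf a$ is a negative real number.

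I claim that there are $T$ configurations whose vectors $\mathbf X_t$ are linearly independent.

Choose arbitrary states $x_\tau$ for $\tau>t$. Let $E$ be the affine space of complex matrices $X$ with $\mathbf b_{x_\tau}\cdot\mathbf X_\tau$ equal to $-\bar s_\tau$ for $\tau\le t$, and to $1$ for $\tau>t$. For any complex $\nu$ with $\det(b_{x_\tau j}\nu_{\tau j})\ne0$, exactly one $\mathbf a$ gives a matrix $X(\nu)\in E$.

The map $\nu\mapsto X(\nu)$ is rational. It is the identity on a dense subset of $E$, because $E$ contains a nonsingular diagonal matrix. A rational function that vanishes on the torus $|\nu_{\tau j}|=1$ vanishes identically. So a polynomial that vanishes on the image of the torus vanishes on $E$. We can therefore choose $\nu$ on the torus such that $X(\nu)$ avoids any finite collection of proper affine subspaces of $E$.

None of the following vanishes identically on $E$: an unmarked expression in (a), a coordinate $X_{\tau j}$, or a nonzero linear form in $\mathbf X_t$. The first uses that no two $\mathbf b_x$ are proportional. This gives (a), (b), and $a_j\ne0$, and it lets us choose $T$ configurations successively with independent $\mathbf X_t$. Replacing $(\mathbf a,\nu)$ by $(e^{\mathrm i\varphi}\mathbf a,e^{-\mathrm i\varphi}\nu)$, for generic $\varphi$, gives the rest of (c).

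Fix such configurations for each of the finitely many state sequences.

**Step 2: Analytic continuation.** Let

$$
\mathcal U_0=\{\mathbf a\in\mathbb C^T:\ \bar s_{T+2}+\mathbf b_x\cdot\mathbf a\notin(-\infty,0]\text{ for all }x\}.
$$

This open set is star-shaped about zero. It contains $[1,2]^T$ and, by (c), the vectors $\mathbf a$ of all configurations.

For each $t\le T+1$ and each $x$, choose $\mathbf a^{t,x}$ with $\mathbf b_x\cdot\mathbf a^{t,x}=-\bar s_t$ and with $\mathbf b_{x'}\cdot\mathbf a^{t,x}$ nonreal for all $x'\ne x$. This is possible because no two $\mathbf b_x$ are proportional. Since $\bar s_t<\bar s_{T+2}$, these points lie in $\mathcal U_0$. Let $\mathcal U$ be a connected open set, with compact closure in $\mathcal U_0$, that contains the box and all these points.

For $t\ge T+2$, $\mathbf a\in\mathcal U$, and $u$ in a small fixed disc, the numbers $\bar s_t+u+\mathbf b_x\cdot\mathbf a$ stay in a compact subset of $\mathbb C\setminus(-\infty,0]$. For small $\delta$, equation (6) with principal logarithms is then a contraction on a fixed ball of sequences of bounded holomorphic functions. Its fixed point extends the real solution for $t\ge T+2$, and it is bounded independently of $\delta$.

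For earlier periods I keep every branch of the logarithm. Put $\mathcal M_{T+2}=\mathcal U$ and, for $t=T+1,\dots,1$,

$$
\mathcal M_t=\big\{(\mathfrak m,(V_{t,x})_x):\ \mathfrak m\in\mathcal M_{t+1},\ \ e^{V_{t,x}}=D_{t,x}(0)\text{ at }\mathfrak m\text{ for all }x\big\}.
$$

Through (6), a point of $\mathcal M_t$ determines the germs $V_{t,x}(u)$ at $u=0$, and hence $D_{t-1,x}(u)$. The dependence is holomorphic. Thus $H_\phi$ extends to a holomorphic function on $\mathcal M_1$.

*Each $\mathcal M_t$ is connected.* Suppose that $\mathcal M_{t+1}$ is. Near $\mathbf a^{t,x}$, all the numbers $\bar s_{t'}+\mathbf b_{x'}\cdot\mathbf a$ with $t'>t$ avoid $(-\infty,0]$. For small $\delta$, principal logarithms therefore define a sheet of $\mathcal M_{t+1}$ over a fixed ball around $\mathbf a^{t,x}$. On that sheet, $D_{t,x'}(0)\to\bar s_t+\mathbf b_{x'}\cdot\mathbf a$ uniformly as $\delta\to0$. So there is a small loop along which $D_{t,x}(0)$ winds once around zero and the other $D_{t,x'}(0)$ do not wind. This loop adds $2\pi\mathrm i$ to $V_{t,x}$ alone.

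Now $\mathcal M_t$ covers the complement of a proper analytic subset of $\mathcal M_{t+1}$, and that complement is connected. The loops just constructed act transitively on the fibers. Hence $\mathcal M_t$ is connected.

**Step 3: Placing poles.** Fix a configuration, and set $\boldsymbol\nu_{T+1}=\mathbf 1$. By (b), there is an affine map $\mathbf w\in\mathbb C^t\mapsto\mathbf a(\mathbf w)$, with $\mathbf a(\mathbf 0)=\mathbf a$, such that

$$
D^0_{\tau,x}(\mathbf w,u)\equiv\bar s_\tau+u+\mathbf b_x\cdot(\boldsymbol\nu_\tau\circ\mathbf a(\mathbf w))
$$

equals $u-w_\tau$ for marked pairs. By (a) and (c), the unmarked $D^0_{\tau,x}$ with $\tau\le T+1$ are bounded away from zero on a fixed neighborhood of the origin.

Take a small $r>0$ and put $r'=2r/(1+\rho)$, so that $\rho r'<r<r'$. Let $\mathbf w^*$ be any point with $|w^*_\tau|=r$ for all $\tau$. Let $\mathcal B$ be the closed polydisc with center $\mathbf w^*$ and radius $(r-\rho r')/2$. Below, $o(1)$ refers to $\delta\to0$ with $r$ fixed, uniformly in $\mathbf w^*$.

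I choose branches over $\mathbf a(\mathcal B)$, by backward induction on $\tau$, such that

$$
e^{v_{\tau,j}(u)}=\nu_{\tau j}+o(1),\qquad e^{v_{\tau,*}(u)}=1+o(1)\qquad\text{uniformly on }\mathcal B\times\{|u|\le r'\}.\tag{8}
$$

This holds at $\tau=T+1$, because $V_{T+2,x}$ is bounded. If it holds at $\tau$, then $D_{\tau,x}=D^0_{\tau,x}+o(1)$. On the convex set $\mathcal B\times\{|u|\le\rho r'\}$, every affine function $D^0_{\tau,x}$ is bounded away from zero. So $D_{\tau,x}$ has a holomorphic logarithm there that is bounded independently of $\delta$ and $\mathbf w^*$.

Let $V_{\tau,x}$ be that logarithm, except that for $x=(j,p)$, with $j$ a leader and $\tau\ge2$, we add

$$
2\pi\mathrm i\,\big\lfloor\arg\nu_{\tau-1,j}/(2\pi\delta)\big\rfloor .
$$

By (6), equation (8) then holds at $\tau-1$. The induction defines a map from $\mathcal B$ into $\mathcal M_1$.

The map $\mathbf w\mapsto\big(w_\tau+D_{\tau,x_\tau}(w^*_\tau)\big)_{\tau\le t}$, with $D$ evaluated at $\mathbf a(\mathbf w)$, equals $\mathbf w^*+o(1)$. By Brouwer's theorem it has a fixed point in $\mathcal B$. At that point, $D_{\tau,x_\tau}(u)-(u-w^*_\tau)$ is $o(1)$ on $|u|\le r'$ and vanishes at $w^*_\tau$. The maximum principle gives $D_{\tau,x_\tau}(u)=(u-w^*_\tau)(1+o(1))$.

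Write $b_{x*}=1$ and $X_{\tau*}=\bar s_\tau$. For $\delta$ small enough given $r$, we have found a point of $\mathcal M_1$ where the marked transition probabilities satisfy

$$
K(l\mid x_\tau,\bar s_\tau+u)=\frac{b_{x_\tau l}X_{\tau l}+O(r)}{u-w_\tau^*}+\text{a function holomorphic and bounded by }C\text{ on }|u|\le r.\tag{9}
$$

The unmarked ones are holomorphic and bounded by $C$ on $|u|\le r$. These constants do not depend on $r$.

For fixed $r$ and $\delta$, the points obtained from all configurations and all $\mathbf w^*$ have $\mathbf a$ in a compact subset of $\mathcal U$ and bounded $V_{\tau,x}$. So they lie in a compact $\mathcal K\subset\mathcal M_1$. I include the real box in $\mathcal K$.

**Step 4: Recovering the coefficients.** Define

$$
\widehat\phi_h(\mathbf w)=\sum_{\mathbf m}\phi_{h,\mathbf m}\prod_\tau w_\tau^{-m_\tau-1}.
$$

Let $Z_h$ be its maximum modulus on the torus $|w_\tau|=r$. Let $Z^{(t)}$ be the sum of $Z_h$ over paths of length $t$, and let $Z=\sum_tZ^{(t)}$.

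Say that a complex measure on $|w|=r$ *represents* a germ $f$ if $[u^m]f$ is the integral of $w^{-m-1}$ for every $m\ge0$. A unit point mass at $w^*$ represents $1/(w^*-u)$. By Cauchy's formula, a function holomorphic and bounded by $C$ on $|u|\le r$ is represented by a measure of total variation at most $Cr$. The contribution of $h$ to $H_\phi$ is the integral of $\widehat\phi_h$ against the product of the measures that represent its factors.

Evaluate $H_\phi$ at the point from Step 3. There are three kinds of paths.

- A path shorter than $t$ contributes at most $CZ_h$.
- A path with an unmarked factor contributes at most $CrZ_h$. This includes all paths longer than $t$.
- The remaining paths $h_1,\dots,h_T$ have states $x_1,\dots,x_t$ and differ only in the last group $l_t=j$.

By (9), path $h_j$ contributes

$$
(-1)^t\Big(\prod_{\tau<t}b_{x_\tau l_\tau}X_{\tau l_\tau}\Big)\,b_{x_tj}X_{tj}\,\widehat\phi_{h_j}(\mathbf w^*)+O(r)Z_{h_j}.
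$$

The product in parentheses is nonzero. Therefore

$$
\Big|\sum_jb_{x_tj}X_{tj}\,\widehat\phi_{h_j}(\mathbf w^*)\Big|\le C\Big(\sup_{\mathcal K}|H_\phi|+\sum_{t'<t}Z^{(t')}+rZ\Big).
$$

Use the $T$ configurations with independent $\mathbf X_t$, maximize over $\mathbf w^*$, and sum over state sequences. This bounds $Z^{(t)}$ by the same right-hand side, with a larger $C$. The bound also holds for $t=0$, because at a real point every factor is holomorphic and bounded on a fixed disc.

Induction on $t$ gives $Z\le C(\sup_{\mathcal K}|H_\phi|+rZ)$, with $C$ independent of $r$. Fix $r\le1/2$ with $Cr\le1/2$. Then fix $\delta_0\le\bar\delta$ such that Steps 2 and 3 hold for $0<\delta\le\delta_0$. Cauchy's inequality gives $|\phi_{h,\mathbf m}|\le Z_h\prod_\tau r^{m_\tau+1}$, so

$$
\|\phi\|_1\le Z\le C\sup_{\mathcal K}|H_\phi|.\tag{10}
$$

**Step 5: Returning to real types.** On any compact $\mathcal K'\subset\mathcal M_1$, the $P_h$ are holomorphic and bounded on a common polydisc in $\mathbf u$. Hence $\sup_{\mathcal K'}|H_\phi|\le C^{k+1}\|\phi\|_1$. By (7) and (10),

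$$
\|\phi\|_1\le C\Big(\sup_{[1,2]^T\times\{\delta\}}|H_\phi|\Big)^{\vartheta}\big(C^{k+1}\|\phi\|_1\big)^{1-\vartheta}.
$$

Rearranging proves the lemma when $\mathcal D=\{\delta\}$.

If $\mathcal D$ is an interval, apply (7) again on a connected complex neighborhood of $[1,2]^T\times[0,\bar\delta]$, with $\mathcal R=\Omega$ and $\mathcal K=[1,2]^T\times\{\delta_0\}$. Combine it with the case just proved, and rearrange in the same way. ∎

### 5.4 Back to the finite market

**LEMMA 5.** *Let $\beta\in[\beta_0,\beta_0+\epsilon]$, with $\epsilon\le1$, and let $\Delta=M^{-1/2}+\epsilon$. Uniformly in $\omega\in\Omega$:*

*(i) $|K^M_\beta-K|\le C\Delta$ on the grid of values of $s$.*

*(ii) There are real polynomials $\widetilde K_\beta(l\mid x,\cdot)$ with $|\widetilde K_\beta-K^M_\beta|\le Ce^{-c\sqrt M}$ on the grid, and $|\widetilde K_\beta-K|\le C\Delta^{c}$ on a fixed complex neighborhood of $[1/4,1/2]$.*

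*Proof.* (i) The limit value function is bounded and Lipschitz in $s$, and the conditional variance of $s_{t+1}$ is at most $1/M$. So that function solves (4) up to an error $C\Delta$. The Bellman operator is a contraction with modulus at most $\bar\delta$, which gives the bound.

(ii) Apply Lemmas 1 and 3(ii) to the regular prices of the brands in $\mathcal S$. For each $m$, this gives a real polynomial of degree at most $m$ within $C\lambda^m$ of $K^M_\beta$ on $\{0,1\}^M$. Average it over the points with a given $s$. As in Minsky and Papert (1969), the result is a polynomial $f_m(s)$ of degree at most $m$, with the same error on the grid.

A polynomial $f$ of degree $m$ satisfies Markov's inequality $\sup|f'|\le m^2\sup|f|$ on $[-1,1]$. If $m^2\le M/2$, its supremum on an interval is therefore at most twice its maximum on our grid (Ehlich and Zeller, 1964). Thus $|f_m-f_{m-1}|\le C\lambda^m$ on $[1/4,1/2]$ for $m\le\bar m=\lfloor\sqrt{M/2}\rfloor$.

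Put $\widetilde K_\beta=f_{\bar m}$. By Lemma 3(iii), it is bounded on a fixed complex neighborhood of the interval. The difference $\widetilde K_\beta-K$ is $O(\Delta)$ on the grid and has a bounded derivative, so it is $O(\Delta)$ on the interval. Inequality (7) completes the proof. ∎

**Proof of Proposition 2.** Choosing $\epsilon_0$ small makes $J\ge\epsilon_0^{-1/L}$ as large as needed.

I first record a consequence of Lemma 4. Let $\mathbf Q(\omega)$ be the vector of coefficients $[\mathbf u^{\mathbf m}]P_h(\omega,\mathbf u)$ over nonempty paths. Let $\mathbf Q_0$ and $\mathbf Q_1$ be real vector functions on $\Omega$, each within $\iota$ of $\mathbf Q$ in every coordinate. Suppose that $C^{k+1}\iota<1$, with the constant of Lemma 4. Then there are finitely supported distributions $G_0$ and $G_1$ on $\Omega$ with

$$
\int\mathbf Q_0\,dG_0=\int\mathbf Q_1\,dG_1.\tag{11}
$$

Otherwise, the convex hulls of the two ranges are disjoint. A nonzero affine function, with coefficients $\phi$, is then nonnegative on one and nonpositive on the other. This implies $\sup_\Omega|H_\phi|\le\iota\|\phi\|_1$, which contradicts Lemma 4.

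*Case (A).* Form the path probabilities with $\widetilde K_{\beta_0}$ and with $\widetilde K_{\beta_0+\epsilon}$. Let $\mathbf Q_0$ and $\mathbf Q_1$ be their Taylor coefficients. By Lemma 5(ii) and Cauchy's inequality, we can take $\iota=C^{k+1}\Delta^c$. Since $\Delta\le C\epsilon^{1/(2L)}$, equation (11) holds with $k+1=\lfloor c_1\log(1/\epsilon)\rfloor\ge1$, for a small constant $c_1$.

Draw $\omega$ from $G_0$ or $G_1$, independently of prices. Tastes depend on prices only through $\mathbf z_1$, so Assumption 2(A) holds.

For each path, the difference between the two mixtures of polynomials is bounded on a fixed polydisc and vanishes to order $k+1$ at $\mathbf u=\mathbf 0$. By Schwarz's lemma, it is at most $C(C\max_t|u_t|)^{k+1}$ there. Apply Lemma 5(ii), and (5) with $\bar u=M^{-1/4}$. The total variation distance for one consumer is at most

$$
C(CM^{-1/4})^{k+1}+Ce^{-c\sqrt M}\le J^{-(k+1)/5},
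$$

because $k+1\le c_1L\log J$ and $J$ is large. For $N\le J^{(k+1)/10}$, the distance between the samples is at most $J^{-1/10}<1/4$.

*Case (B).* Take $k=0$. Fix a path of regular prices with $\max_t|u_t|\le\bar u$. Let $\mathbf Q_0$ and $\mathbf Q_1$ be the exact path probabilities in the finite market under the two values of $\beta$. By Lemma 5(i), we can take $\iota=C(\Delta+\bar u)$. So (11) holds if $\bar u$ and $\epsilon_0$ are small constants.

Use the resulting $G_0$ and $G_1$ as the distributions of $\omega$ given this path of regular prices. They do not depend on promotions, because (11) covers every promotion sequence at once. On the other price paths, choose $\omega$ arbitrarily. The two laws of the data coincide outside an event that, by (5), has probability at most $e^{-cJ}$. After reducing $c$, the distance between the samples is below $1/4$ for $N\le e^{cJ}$.

Finally, the solutions of (4) are bounded uniformly in $M$, $\epsilon$, and $\omega$. So history $A$ has probability at least $c$ for every type and every price path. Since $\tilde e_2-\tilde e_1$ has variance $1/2$, Assumption 3 holds with a fixed $\eta$. ∎

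## 6. Conclusions

Conditional likelihood removes the computational curse of dimensionality from FE dynamic demand, but forward-looking behavior leaves a statistical one. Under the assumptions above, and for accuracies down to any fixed inverse power of $J$, its size depends on what fixed effects are allowed to depend on. It is quasi-polynomial if they are independent of later price shocks, and exponential if they can depend on the whole path of regular prices. Several questions remain open.

First, the bounds match only up to the constant in the exponent. My constants deteriorate quickly as $\bar\delta$ approaches one, and I make no claim about the performance of the estimator in samples of practical size.

Second, the lower bounds are worst-case statements about the switching cost, for a fixed panel length. They do not cover the price coefficient or the depreciation rates. It would be useful to know how fast $T$ must grow for a polynomial sample size to suffice.

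Third, the difficult consumers have tastes that are correlated with initial prices. FE methods are meant to allow for this correlation. Whether excluding it removes the curse is a natural next question.
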